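# BART Integration with Grid Cutpoints Can Be Polynomially Slower than Monte Carlo, for Every Fixed Number of Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

BART-Int estimates an integral by integrating a Bayesian additive regression tree (BART) posterior. Its original error bound is no better than the rate $\varepsilon_n=n^{-\alpha/(2\alpha+d)}\log^{1/2}n$ at which BART recovers an $\alpha$-Hölder integrand, $0<\alpha\le1$. We show that the worst-case rate is $\varepsilon_n^2$, up to logarithmic factors, when $d\ge2$ and $d>2\alpha$. We assume uniform random design, Gaussian noise, any fixed number of trees, a fixed leaf variance, and a cutpoint grid with between $n^{d/(2\alpha+d)+o(1)}$ and $n^{1-o(1)}$ cells. In this setting, BART-Int can be polynomially less accurate than the average of its own observations, and its credible intervals can have asymptotic coverage zero. This happens already for Lipschitz integrands in three dimensions. The proof constructs integrands that force every tree to be large, and computes the resulting bias with its leading constant.

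## 1 Introduction

Bayesian methods for numerical integration return a distribution for the unknown value

$$\Pi[f]=\int_{\mathcal X}f(x)\,d\Pi(x).$$

They place a prior on the integrand, condition on $n$ evaluations, and integrate posterior draws $g$. The usual prior is a Gaussian process [2]. Zhu et al. [15] proposed BART [5] instead, with rough and high-dimensional integrands in mind, and called the method BART-Int.

Theorem 1 of [15] bounds $|\Pi[g]-\Pi[f]|$ at the rate $\max(\varepsilon_n,\gamma_n)$, where $\gamma_n$ is the quadrature error of the design and $\varepsilon_n$ is the regression rate. For $\alpha$-Hölder integrands, [11, 12] give

$$\varepsilon_n=n^{-\alpha/(2\alpha+d)}\log^{1/2}n .$$

There are two reasons to expect much better. First, with points drawn from $\Pi$, the average $\bar y$ of the observations has error of order $n^{-1/2}$. Second, every tree can represent constants exactly, so the usual source of plug-in bias, poor approximation of the weight function, is absent. One might therefore hope that BART-Int is at least as fast as Monte Carlo.

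***Contributions of the paper:*** We work with uniform random design, Gaussian noise, $d\ge2$, $d>2\alpha$, and the fixed-scale grid prior of Section 2. We show that $\varepsilon_n$ can be improved to $\varepsilon_n^2$ and, apart from logarithms, no further. Since $\varepsilon_n^2\gg n^{-1/2}$, BART-Int is slower than Monte Carlo in the worst case. The main result is the lower bound, which holds for every fixed number of trees. For $\alpha<1$, it holds along a subsequence for a generic fixed integrand in the Hölder closure of the Lipschitz functions.

## 2 Background: Bayesian Regression with BART

Let $\Pi$ be uniform on $\mathcal X=[0,1)^d$. We observe $y_i=f(x_i)+\eta_i$ for $i=1,\dots,n$, where the $x_i\sim\Pi$ and $\eta_i\sim\mathcal N(0,\sigma^2)$ are all independent and $\sigma>0$. Write $\|\cdot\|$ for the $L^2(\Pi)$ norm, $\|\cdot\|_n$ for its empirical version, $|\cdot|$ for the Euclidean norm, and

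$$\|f\|_\alpha=\|f\|_\infty+\sup_{x\ne x'}\frac{|f(x)-f(x')|}{|x-x'|^\alpha}.$$

We use the prior of [15, Section 2], with cutpoints at the multiples of $1/N$. These cutpoints divide $\mathcal X$ into $N^d$ cubes, called *atoms*. The forest $\mathcal E$ consists of $T$ independent trees. A node at depth $l$ which is not an atom splits with probability $a(1+l)^{-b}$, where $a\in(0,1)$ and $b>0$. The variable and then the cutpoint are chosen uniformly among those available.

Let $B_1,\dots,B_k$ list the leaves of all the trees. Then

$$g=\sum_{j=1}^k\beta_j\mathbb 1_{B_j},\qquad \beta_j\overset{\text{iid}}\sim\mathcal N(0,\tau^2),\qquad \tau^2=\frac1{16T}.$$

The noise variance is either known or given the prior $\nu\lambda_0/\chi^2_\nu$, with $\nu,\lambda_0>0$ fixed. We denote the prior by $\mathbb P$, the posterior by $\mathbb P_n$, and the posterior mean by $g^n$.

Throughout, put

$$L=\log n,\qquad \Lambda=\log\log n,\qquad \Gamma=e^{\Lambda^3},\qquad M=n^{d/(2\alpha+d)}.$$

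Thus $\Gamma=n^{o(1)}$ eventually exceeds every power of $L$, and $\varepsilon_n^2=ML/n$. We assume:

- **A1.** The numbers $T\ge1$, $d\ge2$ and $\alpha\in(0,1]$ are fixed, and $d>2\alpha$.
- **A2.** For large $n$, the grid size $N=N_n$ satisfies $\Gamma n^{1/(2\alpha+d)}\le N\le n^{1/d}/\Gamma$.

Assumption A2 says that the grid resolves the integrand and that each atom contains many observations. The choice $N=\lfloor n^{1/d}/\Gamma\rfloor$ works for every $\alpha$.

A statement holds *with overwhelming posterior probability* (w.o.p.) if the posterior probability of its failure is $o_P(n^{-c})$ for every $c>0$.

## 3 Numerical Integration with BART: The Shrinkage Term

Given the forest, BART is a ridge regression on the leaf indicators. Its residuals therefore need not sum to zero. The following result shows how this affects the integral.

**Proposition 1 (Expansion of BART-Int).** *Assume A1 and A2, and let $f=f_n$ be bounded in $\|\cdot\|_\alpha$. Suppose that $r=r_n$ satisfies, for some constant $C_0$,*

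$$ML^{-C_0}\le r\le M,\qquad \mathbb P\big(n\|g-f\|^2\le C_0r\big)\ge e^{-C_0rL}.\tag{1}$$

*Then, for some constant $C_1$, we have w.o.p. that $k+|\beta|^2\le C_1rL$, that $n\|g-f\|^2\le rL^3$, and that*

$$\Pi[g]=\bar y-\frac{16\sigma^2}{n}\sum_{j=1}^k\beta_j+O\Big(\frac r{nL}\Big).\tag{2}$$

An upper bound follows directly. A lower bound is harder, because a large forest need not have a large sum of leaf values. One small tree could carry the overall level of $f$, leaving the others centred at zero. We must construct an integrand for which the posterior has no tree to spare, and then rule out cancellation among the leaf values.

## 4 Theoretical Results

The proofs are in the appendices.

**Theorem 1 (Upper Bound).** *Assume A1 and A2. There is a constant $C$ such that, for every sequence of integrands with $\|f_n\|_\alpha\le1$,*

$$|\Pi[g]-\Pi[f_n]|\le C\varepsilon_n^2\qquad\text{w.o.p.}$$

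*The same bound holds for $\Pi[g^n]$ with probability tending to one.*

**Theorem 2 (Lower Bound and Exact Bias).** *Assume A1 and A2. Let $\varphi$ be Lipschitz and equal to a constant $\theta$ on $[0,s]^d$, for some $s\in(0,1)$. If $\alpha=1$, assume also that $\varphi$ depends only on the first coordinate. There are $\kappa=\kappa(d,T)$, integers $K_n\asymp ML^{-\kappa d}$, and Lipschitz integrands $f_n$ with $\|f_n-\varphi\|_\alpha\to0$, such that w.o.p. every tree has $(1+o(1))K_n$ leaves and*

$$\Pi[g]-\Pi[f_n]=-\big(16\sigma^2\theta+o(1)\big)\frac{K_n}{n}.\tag{3}$$

*The expansion (3) also holds for $\Pi[g^n]$ with probability tending to one.*

Several consequences are worth recording.

1. **The rate is sharp up to logarithms.** Let $\varphi$ equal $1/8$ when the first coordinate is at most $1/4$, equal $-1/8$ when it is at least $3/4$, and be linear in between. Then $\|f_n\|_\alpha\le1$ eventually, and the error has order $n^{-2\alpha/(2\alpha+d)}L^{-\kappa d}$. For Lipschitz integrands, the worst-case exponent is thus $2/5$ when $d=3$ and $1/6$ when $d=10$. Monte Carlo has exponent $1/2$.

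2. **The prior is well centred and the regression fit is good.** This $\varphi$ has mean zero and a range symmetric about zero. By Proposition 1, the posterior recovers $f_n$ at the Hölder minimax rate, up to logarithms.

3. **Credible intervals fail.** When $\theta\neq0$, an interval between two fixed posterior quantiles has length $o_P(K_n/n)$ and lies at distance of order $K_n/n$ from the truth. Its coverage tends to zero.

4. **Stratification does not remove the bias.** Suppose the design is deterministic, with equally many points in every atom. Then (2) still holds, and so does (3) with $\bar y$ in place of $\Pi[f_n]$.

The integrands in Theorem 2 depend on $n$. For $\alpha<1$ this can be avoided. Let $\mathcal H^\alpha_0$ be the closure of the Lipschitz functions in $\|\cdot\|_\alpha$.

**Corollary 1 (Generic Integrands).** *Assume A1, A2 and $\alpha<1$, and put $t_n=n^{-2\alpha/(2\alpha+d)}L^{-\kappa d-1}$. For every $f$ in a dense $G_\delta$ subset of $\mathcal H_0^\alpha$, there is a subsequence along which $|\Pi[g^n]-\Pi[f]|>t_n$ with probability tending to one. Along the same subsequence, intervals between fixed posterior quantiles have coverage tending to zero.*

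To build $f_n$, we add to $\varphi$ a smoothed sum of $T$ small random step functions, on grids that are diagonal shifts of one another. Each grid has about $K_n$ cells. We show that the leaves of any forest which fits this function span at least about $TK_n$ dimensions, with near equality only if almost all leaves correspond to grid cells. The prior penalises extra dimensions, so the posterior is driven to near equality. Almost all leaves then have about the same size, which forces $\sum_j\beta_j\approx\theta K_n$.

## 5 Related Work

The closest earlier work, besides [15], is that of Ročková [10]. She proves Bernstein–von Mises theorems for linear functionals of tree and forest posteriors with fixed designs, under conditions on the smoothness and the leaf prior. Her analysis follows Castillo and Rousseau [4]. Both require the prior to change little under a small shift, and the idea that the leaf prior can obstruct efficiency comes from this condition. Theorem 2 shows that the obstruction occurs for the plain integral with any fixed number of trees, and determines its size.

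Yiu et al. [14] and Breunig, Liu and Yu [1] develop corrections for plug-in posteriors, including BART. The bias term isolated in [1] concerns a one-step posterior with missing data and vanishes when nothing is missing. Heo and Jeong [7] prove a lower bound for BART, but for recovering the regression function. Such a bound does not control the integral, since errors may cancel.

Tan et al. [13] show that, on a fixed finite covariate space, the BART posterior selects unbiased forests of least complexity. We use the same principle with a polynomially growing number of leaves, where near-minimisers must also be classified. Excluding events by comparing prior masses is a standard technique [3, 6].

## 6 Discussion

Under A1 and A2, the error bound of [15] can be squared and, up to logarithms, improved no further. This concerns the exact posterior, so better MCMC mixing cannot remove the bias.

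The result has limits. It is asymptotic, and $\kappa$ is large, so it makes no prediction at the sample sizes used in [15]. It does not cover noiseless observations, sequential designs, or rescaling the prior by the observed range of $y$. It also leaves out continuous cutpoints and grids finer than A2 allows, where leaves may contain very few observations, and the regime $T\to\infty$ studied in [9].

An intercept with a flat prior, as in Bayes–Sard cubature [8], is a natural response to the shrinkage term. We do not determine whether it restores the Monte Carlo rate.

## References

[1] C. Breunig, R. Liu and Z. Yu. Robust semiparametric inference for Bayesian additive regression trees. arXiv:2509.24634.

[2] F.-X. Briol, C. J. Oates, M. Girolami, M. A. Osborne and D. Sejdinovic. Probabilistic integration: A role in statistical computation? *Statistical Science*, 2019.

[3] I. Castillo. Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics*, 2008.

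[4] I. Castillo and J. Rousseau. A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Annals of Statistics*, 2015.

[5] H. A. Chipman, E. I. George and R. E. McCulloch. BART: Bayesian additive regression trees. *Annals of Applied Statistics*, 2010.

[6] S. Ghosal and A. van der Vaart. *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press, 2017.

[7] J. Heo and S. Jeong. RoBART: Bayesian additive regression trees with tree-specific rotations. arXiv:2610.10214.

[8] T. Karvonen, C. J. Oates and S. Särkkä. A Bayes–Sard cubature method. *NeurIPS*, 2018.

[9] C. McCartan and M. Huang. Seeing the forest for the trees: The Gaussian process limit of BART. arXiv:2607.28844.

[10] V. Ročková. On semi-parametric Bernstein–von Mises theorems for BART. arXiv:1905.03735.

[11] V. Ročková and E. Saha. On theory for BART. *AISTATS*, 2019.

[12] V. Ročková and S. van der Pas. Posterior concentration for Bayesian regression trees and forests. *Annals of Statistics*, 2020.

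[13] Y. S. Tan, O. Ronen, T. Saarinen and B. Yu. On the computational efficiency of Bayesian additive regression trees: An asymptotic analysis. arXiv:2406.19958.

[14] A. Yiu, E. Fong, C. Holmes and J. Rousseau. Semiparametric posterior corrections. arXiv:2306.06059.

[15] H. Zhu, X. Liu, R. Kang, Z. Shen, S. Flaxman and F.-X. Briol. Bayesian probabilistic numerical integration with tree-based models. *NeurIPS*, 2020. arXiv:2006.05371.

# Appendices

Appendix A proves Proposition 1 and Theorem 1. Appendix B proves a rigidity lemma for sums of partitions. Appendix C uses it to prove Theorem 2, and Appendix D proves Corollary 1.

We always take $n$ large. The positive constants $c,C$ do not depend on $n$ and may change between lines. "With high probability" means with probability tending to one over the data.

## A Proofs of Proposition 1 and Theorem 1

We use three facts about the prior.

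- There are at most $(CdN)^k\le e^{CkL}$ forests with $k$ leaves.
- Each has probability at least $e^{-CkL}$, because depths are at most $dN$. The same bound holds for growing a specified subtree with $k$ leaves from a given node.
- The variable $k+|\beta|^2$ has an exponential moment, uniformly in $N$. Indeed, beyond a fixed depth the split probability is at most $1/4$. So $k$ is dominated by the total size of a fixed number of subcritical binary branching processes, and $|\beta|^2\sim\tau^2\chi_k^2$ given $k$.

### A.1 Proof of Proposition 1

Assume until Step 4 that $\sigma$ is known. Let $\bar f$ equal the mean of $f$ on each atom, and put $\rho=f-\bar f$ and $v=g-\bar f$. Then $\|g-f\|^2=\|v\|^2+\|\rho\|^2$.

For an atom $A$, let $v_A$ be the value of $v$ on $A$, and let $n_A$ be the number of design points in $A$. Put $\bar n=n/N^d\ge\Gamma^2$. By A2 and Chernoff's bound, with high probability,

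$$n\|\rho\|_\infty^2\le CM\Gamma^{-2\alpha}\le r\Gamma^{-\alpha},\qquad \max_A|n_A/\bar n-1|\le\Gamma^{-1/2}.\tag{4}$$

Let $\zeta_A=n_A^{-1/2}\sum_{x_i\in A}\eta_i$, using a fresh Gaussian variable if $A$ is empty. The $\zeta_A$ are independent $\mathcal N(0,\sigma^2)$ variables and are independent of the design. The log-likelihood ratio $\ell(g)$ of $g$ against $f$ satisfies

$$\sigma^2\ell(g)=\sum_A\sqrt{n_A}\,\zeta_Av_A-\frac n2\|v\|_n^2+\sum_i\rho(x_i)v(x_i)+O_P(r\Gamma^{-\alpha}),\tag{5}$$

where the last term does not depend on $g$.

**Step 1: Concentration.** Let $p_n$ be the probability in (1). For $C_1$ large, the event

$$S_0=\{n\|g-f\|^2\le C_0r,\ k+|\beta|^2\le C_1rL\}$$

has prior mass at least $p_n/2$. Given a design satisfying (4), the prior average of $\ell$ over $S_0$ is Gaussian, with mean at least $-Cr$ and variance at most $Cr$. Jensen's inequality gives $\int_{S_0}e^\ell d\mathbb P\ge p_ne^{-Cr}$ with high probability. Since $e^{\ell(g)}$ has mean one, Markov's inequality shows that any non-random sequence of events $E$ satisfies

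$$\mathbb P_n(E)\le e^{Cr}\,\mathbb P(E)/p_n\qquad\text{with high probability.}\tag{6}$$

In particular, $k+|\beta|^2\le C_1rL$ w.o.p., for $C_1$ large.

For a given forest, $v$ lies in a space of dimension at most $k+1$. Fix weights $a_A$ depending only on the design. A chi-square tail bound and a union bound over forests give, with high probability and for all $g$ simultaneously,

$$\Big|\sum_Aa_A\zeta_Av_A\Big|\le C\sqrt{kL}\,\Big(\sum_Aa_A^2v_A^2\Big)^{1/2}.\tag{7}$$

Take $a_A=\sqrt{n_A}$. By (4) and (5), $\ell(g)\le-crL^3$ whenever $k\le C_1rL$ and $n\|g-f\|^2>rL^3$. The normalising constant of the posterior is at least $e^{-CrL}$. Hence the event

$$S=\{n\|g-f\|^2\le rL^3,\ k+|\beta|^2\le C_1rL\}$$

holds w.o.p.

**Step 2: From the design average to the integral.** Define

$$\sigma^2\ell^\circ(g)=\sqrt{\bar n}\sum_A\zeta_Av_A-\frac n2\|v\|^2,\qquad d\mathbb P^\circ\propto\mathbb 1_Se^{\ell^\circ}d\mathbb P.$$

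The random probability measure $\mathbb P^\circ$ is independent of the design. Apply (4), (5), and (7) with $a_A=\sqrt{n_A}-\sqrt{\bar n}$. With high probability, $\sup_S|\ell-\ell^\circ|\le r\Gamma^{-\alpha/3}$, and so

$$\mathbb P_n(E\cap S)\le\exp(2r\Gamma^{-\alpha/3})\,\mathbb P^\circ(E)\qquad\text{for all }E.\tag{8}$$

Write $v=v'+v''$, where $v'=v\mathbb 1_{\{|v|\le1\}}$. For fixed $g\in S$, Bernstein's inequality shows that the event

$$\Big|\sum_iv'(x_i)-n\Pi[v']\Big|>r/L$$

has design probability at most $2e^{-cr/L^5}$. By independence, Fubini's theorem and Markov's inequality, its $\mathbb P^\circ$-mass is at most $e^{-cr/(2L^5)}$ with high probability. By (8), it fails w.o.p.

For the other part, $|v''|\le v^2$, so on $S$ we have

$$\Big|\sum_A(n_A-\bar n)v''_A\Big|\le\Gamma^{-1/2}n\|v\|^2\le r/L.$$

Finally, $\sum_i\bar f(x_i)=n\Pi[f]+O_P(\sqrt n)$, and $r\ge n^{1/2+c}$ because $d>2\alpha$. Thus

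$$\frac1n\sum_ig(x_i)=\Pi[g]+O\Big(\frac r{nL}\Big)\qquad\text{w.o.p.}\tag{9}$$

For the designs in Remark 4, (4) is automatic and (9) holds with no error. The rest of the proof does not use the distribution of the design.

**Step 3: The shrinkage identity.** Let $\Phi_{ij}=\mathbb 1_{B_j}(x_i)$ and $\Omega=\Phi^\top\Phi/\sigma^2+I/\tau^2$. Given the forest and the data,

$$\Omega\beta-\Phi^\top y/\sigma^2\sim\mathcal N(0,\Omega).$$

Every row of $\Phi$ sums to $T$. Summing the coordinates and multiplying by $\sigma^2/T$ gives

$$\sum_i\big(g(x_i)-y_i\big)+16\sigma^2\sum_j\beta_j\sim\mathcal N\big(0,\ n\sigma^2+16\sigma^4k/T\big).$$

Since $k\le Tn$, this variable is at most $\sqrt n\,L$ in absolute value w.o.p. Together with (9), this proves (2).

**Step 4: Unknown variance.** Put $V=\nu\lambda_0+\sum_i\eta_i^2$. Integrating out the variance parameter $\tilde\sigma^2$ replaces the likelihood ratio $e^\ell$ by $We^{\tilde\ell}$, where

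$$\tilde\ell=-\frac{n+\nu}2\log\Big(1-\frac{2\sigma^2\ell}V\Big)$$

and $W$ is the integrated ratio at $g=f$. Restricting the integral to $|\tilde\sigma^2-\sigma^2|\le n^{-1/2}$ shows that $W\ge1/n$ with high probability.

The quantity $\tilde\ell$ is increasing in $\ell$. With high probability, $|\tilde\ell-\ell|\le rn^{-c}$ whenever $|\ell|\le CrL^3$, and in particular on $S$. Steps 1 and 2 therefore remain valid.

Given $g\in S$, we have $\tilde\sigma^2\sim(V-2\sigma^2\ell(g))/\chi^2_{n+\nu}$, so $\tilde\sigma^2=\sigma^2+O(n^{-c})$ w.o.p. Apply Step 3 conditionally on $\tilde\sigma$. Since $|\sum_j\beta_j|\le k+|\beta|^2\le C_1rL$, replacing $\tilde\sigma$ by $\sigma$ is absorbed in the error term of (2). ∎

### A.2 Proof of Theorem 1

Condition (1) holds with $r=M$. To see this, let one tree have $O(M)$ leaves of diameter $O(M^{-1/d})$, and leave the others unsplit. Require the leaf values of the first tree to be within $\sqrt{M/n}=M^{-\alpha/d}$ of the corresponding means of $f$, and the other values to be within this distance of zero. This event has prior probability at least $e^{-CML}$ and implies $n\|g-f\|^2\le CM$.

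The first claim now follows from (2), the bound $|\sum_j\beta_j|\le C_1ML$, and $\bar y-\Pi[f]=O_P(n^{-1/2})$.

For the posterior mean, note that $\Pi[g]^2\le T|\beta|^2$. Given the forest and the variance, $\beta$ has covariance at most $\tau^2I$, and its mean has squared norm at most $\tau^2|y|^2/\tilde\sigma^2$. Here either $\tilde\sigma=\sigma$, or $\tilde\sigma^{-2}$ has posterior mean at most $(n+\nu)/(\nu\lambda_0)$. The posterior second moment of $\Pi[g]$ is therefore $O_P(n^2)$. By Cauchy–Schwarz, an event that fails w.o.p. contributes $o_P(1/n)$ to $\Pi[g^n]$. The same argument applies in Theorem 2. ∎

## B Rigidity of Sums of Shifted Grids

In this appendix, constants depend only on $d$ and $T$. Let $J$ be an integer with $L^2\le J\le n$. Put $K=J^d$, $P=TJ$ and $Z=\{0,\dots,P-1\}^d$. We call the elements of $Z$ *pixels*.

For $t=0,\dots,T-1$, *grid $t$* is the partition of $Z$ obtained by cutting every axis at the integers congruent to $t$ modulo $T$. Its parts are *cells*, and a cell is *full* if it has $T^d$ pixels. Altogether there are $TK+O(K/J)$ cells, of which at most $TK$ are full.

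A *cover* is the multiset union of $T$ partitions of $Z$ into nonempty boxes. For a cover $\mathcal C$, let $R$ be the dimension of the span of its indicators, and let $\mu$ be the number of distinct full cells it contains. Its *defect* is

$$\Delta=(\#\mathcal C-\mu)+(TK-\mu).$$

**Lemma 1 (Rigidity).** *There are constants $c_0\in(0,1)$ and $q\ge1$ with the following property. For large $n$, one can choose numbers $|\xi_Q|\le L$, indexed by the cells, such that $F=\sum_Q\xi_Q\mathbb 1_Q$ satisfies the following. If the span of a cover contains a function $G$ with $\sum_z(G(z)-F(z))^2\le KL^{-2q}$, then*

$$R\ge TK+c_0\Delta-2K/L.\tag{10}$$

*Proof.* Distinct full cells have distinct lowest pixels, so their indicators are linearly independent. Thus $R\ge\mu\ge TK-\Delta$, which proves (10) when $\Delta<K/L$.

Call a cover *exceptional* if $\Delta\ge K/L$ and $R<TK+c_0\Delta$. We draw the $\xi_Q$ independently from $\mathcal N(0,1)$ and show that, with probability tending to one, no exceptional cover approximates $F$.

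**Step 1: Corners.** For a vertex $u\in\{1,\dots,P-1\}^d$, define the mixed difference

$$\partial G(u)=\sum_{\iota\in\{0,1\}^d}(-1)^{\iota_1+\dots+\iota_d}G(u-\iota).$$

This operator has norm at most $2^d$. For a box $B=\prod_j[a_j,b_j)$, the function $\partial\mathbb 1_B$ is $\pm1$ at the corners of $B$ and zero elsewhere. Each vertex is a corner of at most $T2^d$ boxes of a cover.

Call a vertex *regular* if its coordinates are all congruent modulo $T$. Then $\partial F$ vanishes at irregular vertices. Suppose a box does not touch the boundary of $Z$ and has only regular corners. Because $d\ge2$, all its $a_j$ and $b_j$ are congruent, so it is a union of full cells of one grid.

Let $e$ be the number of boxes of $\mathcal C$ having an irregular vertex as a corner. Remove from $\mathcal C$ one copy of each of its $\mu$ full cells. What remains consists of $n_1$ repeated full cells, $n_2$ unions of at least two full cells of one grid, and $n_3$ other boxes. Only $O(K/J)$ boxes touch the boundary, so $n_3\le e+O(K/J)$.

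Counting volume and dimension gives

$$\mu+n_1+2n_2\le TK,\qquad R\le\mu+n_2+n_3.$$

Put $Y=TK-R$. These inequalities imply $n_1+n_2\le Y+n_3$ and $TK-\mu\le2(Y+n_3)$. Hence

$$\Delta\le3Y+4e+O(K/J).\tag{11}$$

**Step 2: Irregular corners waste dimensions.** For each of the $e$ boxes $B$, choose an irregular corner $u_B$. Join two of these boxes if the chosen corner of either is a corner of the other. This graph has bounded degree, so it has an independent set $\mathcal I$ of size at least $c_1e$, for a constant $c_1\in(0,1]$. Make these choices as functions of the cover alone, and set

$$\mathcal W=\{\partial G:\ G\in\operatorname{span}\mathcal C,\ \partial G(u_B)=0\text{ for all }B\in\mathcal I\}.$$

The matrix $(\partial\mathbb 1_{B'}(u_B))_{B,B'\in\mathcal I}$ is diagonal with entries $\pm1$. The constraints are therefore independent, and $\dim\mathcal W\le R-c_1e$.

Take $c_0=c_1/16$. For an exceptional cover, $Y>-c_0\Delta$, and (11) gives $e\ge\Delta/8-3Y/4$. Consequently

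$$TK-\dim\mathcal W\ge Y+c_1e\ge\frac{c_1\Delta}8+\Big(1-\frac{3c_1}4\Big)Y\ge c_0\Delta.\tag{12}$$

Suppose $G$ approximates $F$ as in the statement, and put

$$G'=G-\sum_{B\in\mathcal I}\partial G(u_B)\,\partial\mathbb 1_B(u_B)\,\mathbb 1_B.$$

Then $\partial G'\in\mathcal W$. The $u_B$ are distinct and $\partial F(u_B)=0$, so the coefficients in this sum have Euclidean norm at most $2^d|G-F|$. The vectors $\partial\mathbb 1_B$ have supports of bounded size and bounded overlap. It follows that

$$\operatorname{dist}(\partial F,\mathcal W)\le C\sqrt K\,L^{-q}.\tag{13}$$

**Step 3: The probability of (13).** The covariance of $\partial F$ is block diagonal, with one block for each grid. Each block is $(DD^\top)^{\otimes d}$, where $D$ is the $(j-1)\times j$ difference matrix and $j\in\{J,J+1\}$. The eigenvalues of $DD^\top$ are

$$4\sin^2\frac{\pi i}{2j}\ge(i/j)^2,\qquad 1\le i<j.$$

Keep the tensor eigenvectors whose indices all satisfy $i\ge j/L^2$. They span a space $\mathcal V$ of dimension at least $TK-O(K/L^2)$, on which the covariance is at least $L^{-4d}I$.

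For an exceptional cover, (12) shows that $\mathcal V\cap\mathcal W^\perp$ has dimension $d'\ge c_0\Delta/2\ge cK/L$. The projection of $\partial F$ onto this space has density at most $L^{2dd'}$. A $d'$-dimensional ball of radius $x$ has volume at most $(Cx/\sqrt{d'})^{d'}$. For $q>2d+1$, the probability of (13) is therefore at most

$$\big(CL^{2d+1/2-q}\big)^{d'}\le L^{-(q-2d-1)c_0\Delta/2}.\tag{14}$$

**Step 4: Counting covers.** A cover of defect $\Delta$ is determined by three lists:

- the full cells it omits, of which there are at most $\Delta$;
- the lowest pixels of the at most $\Delta$ boxes remaining in Step 1, each pixel occurring at most $T$ times;
- the side lengths of these boxes, which are at most $d\Delta$ positive integers with sum at most $dTP^d$.

Each list can be encoded as a subset of size at most $d\Delta$ of a set of size $CK$. For the last list, use partial sums. When $\Delta\ge K/L$, the number of such subsets is at most

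$$L^{d\Delta}(1+1/L)^{CK}\le L^{(d+1)\Delta}.$$

There are thus at most $L^{(3d+3)\Delta}$ covers of defect $\Delta$.

Choose $q$ with $(q-2d-1)c_0/2\ge3d+4$. By (14), the probability that some exceptional cover approximates $F$ is at most $\sum_{\Delta\ge K/L}L^{-\Delta}\to0$. Also, $\max_Q|\xi_Q|\le L$ with probability tending to one. A suitable choice of $\xi$ therefore exists. ∎

## C Proof of Theorem 2

### C.1 The integrand

Take $q$ from Lemma 1 and set $\kappa=3q+13$. Define

$$p=\lceil Nn^{-1/(2\alpha+d)}L^\kappa\rceil,\qquad \delta=p/N,\qquad J=\lfloor s/(T\delta)\rfloor,\qquad K=K_n=J^d,$$

$$m=n\delta^d,\qquad h=L^{q+3}m^{-1/2},\qquad w=L^{-2q-8}.$$

Then $K\asymp ML^{-\kappa d}$ and $m\asymp n/K$. Identify the pixels with the cubes of side $\delta$ that tile $H=[0,P\delta)^d\subset[0,s]^d$. Each pixel consists of $p^d$ atoms. Regard the function $F$ of Lemma 1 as a step function on $H$, extended by zero.

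Let $\chi$ vanish within distance $w\delta$ of the pixel boundaries, equal one beyond distance $2w\delta$, and be linear in the distance in between. Put

$$f=f_n=\varphi+hF\chi.$$

The perturbation is bounded by $ThL$ and has Lipschitz constant at most $ThL/(w\delta)$. Since

$$h\delta^{-\alpha}=L^{q+3}(n\delta^{2\alpha+d})^{-1/2}\le L^{q+3-\kappa},$$

we obtain $\|f-\varphi\|_\alpha\le3ThL(w\delta)^{-\alpha}\le3T/L$. Moreover,

$$n\int_H(f-\theta-hF)^2\le Cnh^2L^2w\le CK.\tag{15}$$

### C.2 A lower bound on prior mass

**Lemma 2.** *We have $\mathbb P(n\|g-f\|^2\le CK)\ge m^{-TK/2}e^{-CK\Lambda}$.*

*Proof.* Number the trees $0,\dots,T-1$. In each tree, first make $d$ cuts to isolate $H$. This has probability at least $e^{-CL}$.

*Outside $H$.* Let tree $0$ divide this region into boxes on which $\varphi$ varies by $O(m^{-1/2})$. This is possible because $N\ge m^{1/2}$. It takes $O(m^{d/2})$ boxes if $\alpha<1$, and $O(m^{1/2})$ boxes if $\alpha=1$. In either case the number is $o(K/L)$.

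Require their values to be within $m^{-1/2}$ of the corresponding means of $\varphi$. The other trees make no further cuts here, and take values within $m^{-1/2}$ of zero. These requirements have probability at least $e^{-CK}$.

*Inside $H$.* Let tree $t$ reproduce grid $t$ by balanced bisection along the first axis, then along the second axis in each slab, and so on. Allow each cut to be within $w\delta$ of its target.

All these nodes have depth $O(L)$. A node spanning $j$ grid intervals along the current axis has at most $2jTp$ available cutpoints on that axis, of which at least $wp$ are allowed. It therefore splits as required with probability at least $L^{-C}/j$.

In a balanced bisection of $j_0$ intervals, the sum of $\log j$ over the internal nodes is at most

$$\sum_{i:\,2^i<j_0}2^i\log(2j_0/2^i)\le Cj_0.$$

There are $O(J^{d-1})$ such bisections, each with $j_0\le J+1$. Each leaf stops with probability at least $1-a$. The required trees thus have probability at least $e^{-CK\Lambda}$.

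Require the leaf corresponding to a cell $Q$ to have value within $m^{-1/2}$ of $\theta/T+h\xi_Q$. These targets are bounded and there are $TK+O(K/J)$ of them. The probability is at least $m^{-TK/2}e^{-CK}$.

On the resulting event, $|g-f|\le Cm^{-1/2}$ except on a set of measure $O(w)$, where $|g-f|\le ChL$. Hence $n\|g-f\|^2\le CK$. ∎

Proposition 1 now applies with $r=K$. In particular, the event

$$\mathcal B=\{n\|g-f\|^2\le KL^3\}$$

holds w.o.p.

### C.3 The posterior forest

An *offset* $\omega\in\{0,\dots,p-1\}^d$ selects the atom with index $pz+\omega$ in each pixel $z$. Restricting $g$ to the selected atoms gives a function $g_\omega$ on $Z$. Restricting the leaves, and discarding empty restrictions, gives a cover. Denote its parameters by $R_\omega$, $\mu_\omega$ and $\Delta_\omega$.

For $g\in\mathcal B$, (15) gives

$$p^{-d}\sum_\omega\sum_z\big(g_\omega(z)-\theta-hF(z)\big)^2=\delta^{-d}\int_H(g-\theta-hF)^2\le CKh^2L^{-2q-3}.$$

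Say that $\omega$ *fits* $g$ if the inner sum is at most $Kh^2L^{-2q}$. A proportion at least $1-1/L$ of the offsets fit $g$. Constants lie in the span of every cover, so Lemma 1 applies to $G=(g_\omega-\theta)/h$. Every fitting offset therefore satisfies (10).

Let $\Psi$ be the $N^d\times k$ incidence matrix of atoms and leaves, and let $R_*$ be its rank. Define

$$X_\omega=c_0\Delta_\omega+R_*-R_\omega\ge0,\qquad X=p^{-d}\sum_{\omega\text{ satisfying (10)}}X_\omega.$$

The quantity $X$ depends only on the forest. For $g\in\mathcal B$, there is a fitting offset with $X_\omega\le2X$.

Consider the leaves of one tree which miss all the atoms selected by this offset. Their indicators are linearly independent and lie in the kernel of the restriction map, which has dimension $R_*-R_\omega$. The whole forest thus has at most $T(R_*-R_\omega)$ such leaves. For this offset, we conclude that

$$0\le k-\mu_\omega\le CX,\qquad 0\le TK-\mu_\omega\le CX.\tag{16}$$

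**Lemma 3.** *We have $X\le CK/\Lambda^2$ and $|\beta|^2\le CK\Lambda$ w.o.p.*

*Proof.* Fix a forest which supports some $g\in\mathcal B$, and put $\lambda=\tau^2/L^3$. Let $D_\omega$ be the diagonal matrix with entry $m$ at the atoms selected by $\omega$, and $\bar n$ at all other atoms. Since $m=\bar np^d$ and each atom is selected at most once, the average of the $D_\omega$ is at most $2\bar nI$. By monotonicity and concavity of $\log\det$,

$$\log\det(I+2\lambda\bar n\Psi^\top\Psi)\ge p^{-d}\sum_\omega\log\det(I+\lambda\Psi^\top D_\omega\Psi).\tag{17}$$

Choose $R_\omega$ independent rows of $\Psi$ among the selected atoms, and extend them to $R_*$ independent rows. These rows contain a nonzero minor of order $R_*$. This minor is an integer, so its square is at least one. By the Cauchy–Binet formula,

$$\det(I+\lambda\Psi^\top D_\omega\Psi)\ge(\lambda m)^{R_\omega}(\lambda\bar n)^{R_*-R_\omega}.$$

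We have $\lambda m\ge\lambda\bar n\ge\Gamma$. For an offset satisfying (10), the logarithm of this bound is at least

$$(TK-2K/L)\log(\lambda m)+X_\omega\Lambda^3\ge TK\log m-CK\Lambda+X_\omega\Lambda^3.$$

The other offsets have proportion at most $1/L$ and contribute nonnegative terms to (17). Since $\log m\le L$,

$$\log\det(I+2\lambda\bar n\Psi^\top\Psi)\ge TK\log m-CK\Lambda+X\Lambda^3.\tag{18}$$

Multiplying the prior density of $\beta$ by $e^{|\beta|^2/(4\tau^2)}$ gives $2^{k/2}$ times the $\mathcal N(0,2\tau^2I)$ density. Also,

$$\mathbb 1_{\mathcal B}\le\exp\Big(\frac K2-\frac{n\|g-f\|^2}{2L^3}\Big).$$

As a function of $\beta$, the quantity $n\|g-f\|^2$ is a nonnegative quadratic with leading part $\bar n|\Psi\beta|^2$. Gaussian integration therefore gives

$$\mathbb E_{\mathbb P}\big[e^{|\beta|^2/(4\tau^2)}\mathbb 1_{\mathcal B}\,\big|\,\mathcal E\big]\le2^{k/2}e^{K/2}\det(I+2\lambda\bar n\Psi^\top\Psi)^{-1/2}.$$

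By (16), $k\le TK+CX$. Substituting (18) and averaging over forests,

$$\mathbb E_{\mathbb P}\Big[\exp\Big(\frac{|\beta|^2}{4\tau^2}+\frac{X\Lambda^3}4\Big)\mathbb 1_{\mathcal B}\Big]\le m^{-TK/2}e^{CK\Lambda}.$$

The part of $\mathcal B$ on which this exponent exceeds $C'K\Lambda$ has prior mass at most $m^{-TK/2}e^{(C-C')K\Lambda}$. In (6), the factor $m^{-TK/2}$ cancels against Lemma 2. For $C'$ large, this part has posterior mass at most $e^{-K\Lambda}$ with high probability. Since $\mathcal B$ holds w.o.p., the lemma follows. ∎

### C.4 The sum of the leaf values

Take $g\in\mathcal B$ satisfying the bounds of Lemma 3, and a fitting offset satisfying (16). Let $\mathcal G$ index $\mu_\omega$ leaves whose restrictions are distinct full cells $Q_j$.

One tree contains at most $K$ full cells. By (16), every tree therefore has $K+O(X)=(1+o(1))K$ leaves. Also by (16) and Cauchy–Schwarz,

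$$\Big|\sum_{j\notin\mathcal G}\beta_j\Big|\le C\sqrt X\,|\beta|.\tag{19}$$

Let $Z'$ be the set of pixels that lie in $T$ of the cells $Q_j$. No pixel lies in more than $T$ of them, so counting volume gives

$$\#(Z\setminus Z')\le T^d(TK-\mu_\omega)\le CX.$$

On $Z'$, only the leaves in $\mathcal G$ contribute to $g_\omega$. At most $CX$ of the cells $Q_j$ meet $Z\setminus Z'$. Hence

$$\sum_{z\in Z'}g_\omega(z)=\sum_{j\in\mathcal G}\beta_j\,\#(Q_j\cap Z')=T^d\sum_{j\in\mathcal G}\beta_j+O(\sqrt X\,|\beta|).\tag{20}$$

On the other hand, the offset fits $g$ and $|F|\le TL$, so

$$\sum_{z\in Z'}g_\omega(z)=\theta T^dK+O(X+KhL).\tag{21}$$

Lemma 3 gives $\sqrt X\,|\beta|\le CK/\sqrt\Lambda$, and $h$ is polynomially small. Combining (19)–(21),

$$\sum_{j=1}^k\beta_j=\theta K+O(K/\sqrt\Lambda)\qquad\text{w.o.p.}$$

Substitute this into (2), with $r=K$. Since $\bar y-\Pi[f]=O_P(n^{-1/2})$ and $K\ge n^{1/2+c}$, we obtain (3). The statement for the posterior mean follows as in Appendix A.2. ∎

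## D Proof of Corollary 1

Let $U_j$ be the set of $f\in\mathcal H_0^\alpha$ for which there are $n\ge j$ and a sign $\varsigma$ such that, with probability greater than $1-1/j$,

$$\varsigma\big(\Pi[g^n]-\Pi[f]\big)>t_n\qquad\text{and}\qquad\mathbb P_n\Big(\varsigma\big(\Pi[g]-\Pi[f]\big)>t_n\Big)>1-1/j.$$

For fixed $n$, the law of the data is continuous in $f$ in total variation. For fixed data, both conditions are open in the number $\Pi[f]$. By Fatou's lemma, $U_j$ is open.

To prove density, let $\varphi_0$ be Lipschitz, and put $\varphi_s(x)=\varphi_0((x-s)_+)$, with the operations taken coordinatewise. This function is constant on $[0,s]^d$, has no larger Lipschitz constant than $\varphi_0$, and is uniformly within $O(s)$ of $\varphi_0$. Hence $\|\varphi_s-\varphi_0\|_\alpha=O(s^{1-\alpha})$.

Adding an arbitrarily small constant makes its value $\theta$ on $[0,s]^d$ nonzero. Since $t_n=o(K_n/n)$, the integrands of Theorem 2 then belong to $U_j$ for large $n$. Thus $U_j$ is dense.

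By Baire's theorem, $\bigcap_jU_j$ is a dense $G_\delta$ set. Each of its elements has the stated properties. ∎
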